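# Star Numbers Characterize Two-Armed Contextual Bandits under Unknown Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits can have polylogarithmic regret when the best arm leads by a gap $\Delta_0$ at every context. For i.i.d. contexts, the known lower bound is of order $\mathfrak s/\Delta_0$, where $\mathfrak s$ is the *star number* of the policy class. The known upper bound is larger by the log-cardinality of a reward class, a factor that can be as large as $\mathfrak s$ itself. When the context distribution changes, even the right complexity measure is unclear.

We resolve both questions for two arms. If contexts come from $M$ unknown distributions in an unknown order, the minimax regret over long horizons is $\tilde\Theta(\mathfrak s_M/\Delta_0)$ for *every* policy class. Here $\mathfrak s_M$ interpolates between the star number ($M=1$) and the eluder dimension. The bound has no log-cardinality or VC factor, and it is attained without knowing $M$. The same method gives the optimal number of queries in selective sampling with bounded noise. With three arms, we show that the extra factor is necessary.

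## 1 Introduction

In a contextual bandit, a learner sees a context $x$, picks an arm, and observes the reward of that arm only. Suppose the optimal policy lies in a known class $\Pi$, and its arm is better by at least $\Delta_0$ everywhere. A basic question is how the regret depends on $\Pi$.

For i.i.d. contexts, Foster et al. (2021) tied the answer to the star number $\mathfrak s$ of $\Pi$ (Hanneke and Yang, 2015). They proved a lower bound of order $\mathfrak s/\Delta_0$. For a fixed number of arms, and mean rewards in a known finite class $\mathcal F$, their upper bound is $\tilde O(\mathfrak s\log|\mathcal F|/\Delta_0)$. These can differ polynomially: for parities on $d$ bits they read $d/\Delta_0$ and at best $d^2/\Delta_0$. The same kind of product, a disagreement measure times a uniform convergence term, appears in stream-based active learning and selective classification (Dasgupta et al., 2007; Gelbhart and El-Yaniv, 2019; Sekhari et al., 2023).

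A second difficulty is that contexts often come from several populations, such as hospitals that join and leave a trial at unrecorded times. One can pay the i.i.d. bound once per population, or treat contexts as adversarial and pay an *eluder dimension* (Russo and Van Roy, 2013; Foster et al., 2021). Both options can be polynomially loose on the same class (Remark 1).

**Statistical goals.** We seek one quantity that determines the regret, up to logarithms in the horizon, for each class and each number $M$ of populations. We show that for two arms it is the size $\mathfrak s_M$ of the largest *staircase* of $M$ stars. The upper bound improves on earlier results already for $M=1$, and it needs no model of the rewards. The restriction to two arms is essential: with three, we construct a class whose regret is $\tilde\Omega(\mathfrak s^2)$ at a constant gap.

**Removing the uniform convergence factor.** The usual procedures keep all policies whose empirical regret is within about $\log|\mathcal F|/\Delta_0$ of the best. They then pay for this slack once in each of $\mathfrak s$ directions. We keep a version space with no slack. Noisy observations are stored unread until some set of them is informative relative to *its own* star number. That set is then converted into exact statements about the optimal policy. The rule never estimates a context distribution or looks for a change point.

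**Other related work.** In pool-based active learning with bounded noise, Hanneke and Yang (2015) obtained $\tilde O(\mathfrak s/\Delta_0^2)$ queries with no VC factor. They denoise a label by querying near-duplicates from a sufficiently large pool, which is not possible in a stream of limited length. Li et al. (2022) compare the star number with the eluder dimension.

Learning from a bounded family of hidden distributions was studied by Yang (2011), Chen et al. (2021) and Wu et al. (2023). Their bounds add up a cost for each distribution, and their lower bounds concern particular classes. For Lipschitz rewards, Suk and Kpotufe (2021) showed that eliminating arms at a resolution set by local counts adapts to unknown covariate shifts without detecting them. Our opening rule is of this type, with subsets defined by the version space in place of bins. Our $\mathfrak s_M$ is the analogue for policy classes of the graph parameter $\beta_M$ of Wen et al. (2024).

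The proofs use three further ideas from earlier work. Lemmas 1 and 2 are, up to logarithms, due to Brakensiek and Guruswami (2025), who developed them for code sparsification using the entropy method of Gilmer (2022). We include proofs of the versions we need. The greedy removal of disagreement regions in Appendix A is similar to a step of Hanneke (2025). Finally, we use sample compression (Littlestone and Warmuth, 1986) for version spaces (El-Yaniv and Wiener, 2010).

Section 2 gives the setup, Section 3 the results, and Section 4 the algorithm and an outline of its analysis. Full proofs are in the appendices.

## 2 Setup

### 2.1 Bandits with Several Context Distributions

Let $\mathcal X$ be a set of contexts, taken countable only to avoid measurability questions. The arms are $\pm1$. The pairs $(X_t,Y_t)$, $t\in[n]$, are independent, and $Y_t=(Y_t^{-1},Y_t^{+1})\in[0,1]^2$. At round $t$ the learner sees $X_t$, plays an arm $A_t$, and observes $Y_t^{A_t}$.

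**Assumption 1 (Covariate shift with $M$ sources).** There are distributions $P_1,\dots,P_M$ and a fixed schedule $j:[n]\to[M]$ with $X_t\sim P_{j(t)}$. The law of $Y_t$ given $X_t$ does not depend on $t$.

The learner knows neither the sources nor the schedule, which may switch at every round. The case $M=1$ is the i.i.d. setting, and $M=n$ covers every fixed context sequence. Write $f^a(x)=\mathbb E[Y_t^a\mid X_t=x]$ and $\Delta(x)=|f^{+1}(x)-f^{-1}(x)|$.

**Assumption 2 (Realizable policy).** A known class $\Pi\subset\{\pm1\}^{\mathcal X}$ contains a policy $\pi^*$ with $\pi^*(x)\in\arg\max_a f^a(x)$ for all $x$.

**Definition 1 (Regret and gap).** The regret is $\mathbf R_n=\sum_{t\le n}\big(\max_a f^a(X_t)-f^{A_t}(X_t)\big)$. An instance has *gap* $\Delta_0$ if $\Delta(x)\ge\Delta_0$ for all $x$.

**Selective sampling.** In this variant each context has a label $y_t\in\{\pm1\}$, with $\mathbb E[y_t\mid X_t=x]=\Delta(x)\pi^*(x)$ and $\Delta(x)\ge0$. At each round the learner either queries $y_t$ or predicts $\pi^*(X_t)$ without feedback. A gap $\Delta_0$ is then the bounded (Massart) noise condition.

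### 2.2 Complexity of a Policy Class

**Definition 2 (Staircase).** An *$M$-step staircase* centered at $\pi\in\Pi$ is a sequence of finite, possibly empty sets $S_1,\dots,S_M\subset\mathcal X$ with the following property. For every $i$ and $x\in S_i$, some $g\in\Pi$ differs from $\pi$ at $x$ and agrees with $\pi$ on
$$S_1\cup\dots\cup S_{i-1}\cup(S_i\setminus\{x\}).$$
Let $\mathfrak s_M(\pi)$ be the supremum of $\sum_i|S_i|$, and let $\mathfrak s_M=\sup_{\pi\in\Pi}\mathfrak s_M(\pi)$.

Thus $\mathfrak s_1$ is the star number, and $\mathfrak e=\sup_M\mathfrak s_M$ is the policy eluder dimension. Deleting points or steps from a staircase leaves a staircase, so
$$\mathfrak s_M(\pi)\le\mathfrak s_{M+1}(\pi),\qquad \mathfrak s_{kM}(\pi)\le k\,\mathfrak s_M(\pi).\tag{1}$$

**Remark 1 (The endpoints do not determine $\mathfrak s_M$).** Let a policy consist of a singleton or the empty set on $s$ points, together with a threshold on $s^2$ other, ordered points. Then $\mathfrak s_M\asymp s+\min(M,s^2)$. At $M=s$ this is of order $s$, while $M\mathfrak s_1$ and $\mathfrak e$ are both of order $s^2$.

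**Definition 3 (Star number of a set family).** A set $S$ is a *star* for a family $\mathcal D$ if every $t\in S$ has some $D\in\mathcal D$ with $D\cap S=\{t\}$. The largest size of a star is $\sigma(\mathcal D)$.

Passing to a subfamily, or to traces on a subset, does not increase $\sigma$. Throughout, $C$ and $\lesssim$ refer to universal constants, and
$$L=8\ln(3n/\delta).$$

## 3 Results Overview

Algorithm 1 in Section 4 has a resolution $\varepsilon\in(0,1]$ and a confidence parameter $\delta\in(0,1)$. On an *exploration round* it plays a random arm or, in selective sampling, queries the label. Let $N$ be the number of such rounds, and let $n_\varepsilon=|\{t\le n:\Delta(X_t)<\varepsilon\}|$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 chooses $\pi^*(X_t)$ on every round where it does not explore, and*
$$\mathbf R_n\le\varepsilon\,n_\varepsilon+CL^{10}\,\frac{\mathfrak s_M(\pi^*)}{\varepsilon},\qquad N\le2n_\varepsilon+CL^{10}\,\frac{\mathfrak s_M(\pi^*)}{\varepsilon^2}.$$
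*The algorithm does not use $M$.*

Taking $\varepsilon=\Delta_0$ makes $n_\varepsilon=0$.

**Corollary 1 (Gap-dependent bounds).** *On instances with gap $\Delta_0$, the choice $\varepsilon=\Delta_0$, $\delta=1/(2n)$ gives $\mathbb E\,\mathbf R_n\lesssim\mathfrak s_M\ln^{10}(3n)/\Delta_0$. In selective sampling, with probability at least $1-\delta$, all predictions are correct and at most $CL^{10}\mathfrak s_M/\Delta_0^2$ labels are queried.*

Both bounds are optimal for each class, up to the logarithms.

**Theorem 2 (Lower bounds).** *Fix any $\Pi$, any $M$, and $\Delta_0\in(0,1/4]$. Consider instances with $M$ sources and gap $\Delta_0$.*

*(a) If $n\ge\Delta_0^{-2}$, every bandit algorithm has an instance with*
$$\mathbb E\,\mathbf R_n\ge\tfrac1{600}\min\big(\mathfrak s_M/\Delta_0,\ \sqrt n\big).$$

*(b) Let $n\ge\mathfrak s_M/\Delta_0^2$. Suppose a selective sampler makes no wrong prediction with probability at least $9/10$ on every instance. Then on some instance it makes at least $\mathfrak s_M/(300\Delta_0^2)$ queries in expectation.*

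Hence the minimax regret is $\tilde\Theta(\mathfrak s_M/\Delta_0)$ for all $n\ge(\mathfrak s_M/\Delta_0)^2$, where only powers of $\log n$ are hidden. If $\mathfrak s_M=\infty$, polylogarithmic regret is impossible.

Knowledge of the gap can be traded for an upper bound on $\mathfrak s_M$. For i.i.d. contexts such a bound is determined by the class alone.

**Corollary 2 (Unknown gap or margin).** *Given $\bar s\ge\max(1,\mathfrak s_M(\pi^*))$, a restarted version of Algorithm 1 satisfies Theorem 1, with $\bar s$ in place of $\mathfrak s_M(\pi^*)$, for all $\varepsilon\in(0,1]$ simultaneously. In particular, if $P_j(\Delta(X)<\varepsilon)\le C_\alpha\varepsilon^\alpha$ for all $j$ and $\varepsilon$, then without knowing $\alpha$ it attains*
$$\mathbb E\,\mathbf R_n=\tilde O\big(\bar s^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}\big).$$

Definition 2 makes sense for any number of arms, with the gap measured between the two best. The upper bound, however, does not extend.

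**Theorem 3 (Three arms).** *For every large enough $s$ there is a three-armed class with $\mathfrak s_1\le s$, and a set $\mathcal F$ of $1+s2^s$ realizable reward functions with gap $1/8$, such that the following holds. With i.i.d. contexts and $n=s^3$, every algorithm has expected regret $\Omega(s^2/\log s)$ on some member of $\mathcal F$.*

So the factor $\log|\mathcal F|$ in the star-number bound of Foster et al. (2021) can always be removed for two arms, and cannot in general be removed for three.

**Remark 2 (Scope).** The results are statistical. Algorithm 1 searches over exponentially many sets, and we have not optimized the power of $L$. The schedule is fixed in advance, so contexts that react to observed rewards are not covered. For $n<(\mathfrak s_M/\Delta_0)^2$ we do not claim matching regret bounds.

## 4 Algorithms and Analysis Overview

### 4.1 Algorithm Overview

The algorithm keeps a version space $V\subset\Pi$ and explores when its members disagree at $X_t$, as in Cohn et al. (1994). At each round it draws three independent fair coins: an arm $a_t\in\{\pm1\}$, a *guess* $c_t\in\{\pm1\}$ for $\pi^*(X_t)$, and a *type*, either *probe* or *sealed*. Define
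$$Z_t=c_t\,a_t\,(2Y_t^{a_t}-1),$$
or $Z_t=c_ty_t$ in selective sampling. In both cases $|Z_t|\le1$ and
$$m_t:=\mathbb E[Z_t\mid X_t,c_t]=c_t\,\pi^*(X_t)\,\Delta(X_t).\tag{2}$$
So $Z_t$ is noisy evidence that the guess is correct. It is observed on exploration rounds.

**Definition 4 (Confirmation, score and local star number).** A set $V'\subset\Pi$ *confirms* round $t$ if $g(X_t)=c_t$ for all $g\in V'$. For a set $F$ of rounds, let
$$V[F]=\{g\in V: g(X_t)=c_t\text{ for all }t\in F\},\qquad z(F)=\sum_{t\in F\text{ probe}}Z_t,$$
$$\mathcal D_V(F)=\big\{\{t\in F:g(X_t)\ne c_t\}:g\in V\big\},\qquad\sigma_V(F)=\sigma(\mathcal D_V(F)).$$

**Definition 5 (Cells).** Given $V$ and a buffer $B$ of rounds, a *cell* is a nonempty set of the form $\{t\in B:t>a,\ V'\text{ confirms }t\}$, for some integer $a$ and some $V'\subset V$. A cell $F$ is *ripe* if
$$z(F)\ge\kappa\,\sigma_V(F)/\varepsilon,\qquad\kappa=C_*L^8,$$
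where $C_*$ is a large universal constant.

Ripe cells are handled by a subroutine with the following guarantee. We write $m(A)=\sum_{t\in A}m_t$ and $m^+(A)=\sum_{t\in A}\max(m_t,0)$.

**Proposition 1 (Certification).** *Let $|J|\le n$, and let $\mathcal D$ be a family of subsets of $J$ with $\sigma(\mathcal D)\le s$, where $s\ge1$. Let $(Z_t)_{t\in J}$ be independent, with values in $[-1,1]$ and means $m_t$. Suppose some $D^*\in\mathcal D$ has $m_t\le0$ on $D^*$ and $m_t\ge0$ off $D^*$. There is a randomized procedure $\mathrm{Certify}(J,\mathcal D,s)$, using the $Z_t$ but not $m$ or $D^*$, whose output $Q\subset J$ satisfies, with probability at least $1-e^{-L/4}$,*
$$Q\cap D^*=\emptyset,\qquad m^+(J\setminus Q)\le\tfrac14m^+(J)+CL^4\sqrt{s|J|}.$$

> **Algorithm 1.** Set $V=\Pi$ and $B=\emptyset$. For $t=1,\dots,n$:
>
> 1. If all policies in $V$ agree at $X_t$, play their arm (any arm if $V=\emptyset$).
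> 2. Otherwise explore: play $a_t$ (or query $y_t$), store $Z_t$, and add $t$ to $B$.
> 3. While some cell $F$ is ripe, *open* it:
>    - let $J$ be its sealed rounds, and $Q=\mathrm{Certify}(J,\mathcal D_V(J),\sigma_V(F))$;
>    - replace $V$ by $V[Q]$;
>    - remove from $B$ all rounds in $F$ and all rounds that $V$ now confirms.

No round in $B$ is confirmed by $V$, so every cell has $\sigma_V(F)\ge1$.

**Remark 3 (Guesses and types).** The relevant stars are centered at the unknown $\pi^*$. Random guesses give a known center that is correct on half the rounds, and this suffices. Types keep the data that select a cell separate from the data that certify it.

### 4.2 Outline for the Proof of Theorem 1

**• Certifying one cell.** Suppose we know that at most $k$ guesses in $J$ are wrong. After a small fraction of $J$ is set aside, the possible error sets have log-cardinality $\tilde O(1+ks/|J|)$. This is small enough to halve $k$ while discarding gap mass only $\tilde O(\sqrt{s|J|})$. We repeat until $k<1$.

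**• Bounding the loss from openings.** The whole run can be reconstructed from about $\sigma_V(F)$ indices per opened cell. By compression, scores reflect true gaps, and openings waste only a constant fraction of the explored gap mass.

**• Checkpoints.** For the analysis only, we cut time whenever the gap mass of the disagreement region shrinks by a constant factor under some source. There are $O(M\log n)$ cuts. Rounds confirmed before the next cut carry a small fraction of the gap mass.

**• Building staircases.** The other rounds wait in the buffer across a checkpoint. We group them into cells that were not ripe at that time, so their scores are bounded by their star numbers. These stars fit into $O(\log n)$ staircases, each with $O(M\log n)$ steps.

## Appendix A. Proof of Proposition 1

We will use the following standard bounds. If $W_t\in[0,1]$ are adapted with conditional means $w_t$, then
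$$\mathbb P\Big(\sum W_t>2\sum w_t+x\Big)\le e^{-x},\qquad\mathbb P\Big(\sum W_t<\tfrac12\sum w_t-x\Big)\le e^{-x}.\tag{3}$$
They hold because $\exp\sum(W_t-(e-1)w_t)$ and $\exp\sum((1-e^{-1})w_t-W_t)$ are supermartingales.

**Sparse distributions have low entropy.** In the next two lemmas, $\mathcal A$ is a nonempty family on at most $n$ points with $\sigma(\mathcal A)\le s$, where $s\ge1$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats.

**Lemma 1.** *If a random $A\in\mathcal A$ contains each point with probability at most $\theta>0$, then $\mathsf H(A)\le1+8\theta sL^2$.*

*Proof.* Any set shattered by unions of members of $\mathcal A$ is a star for $\mathcal A$. By Sauer's lemma there are at most $(n+1)^s$ such unions. Let $U$ be the union of $r=\lceil1/(2\theta)\rceil$ independent copies of $A$, the first being $A$ itself. Write $A_i,U_i$ for membership indicators. Independence of the copies and the chain rule give
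$$sL\ge\mathsf H(U)\ge r\,\mathsf I(A;U)\ge r\sum_i\mathsf I(A_i;U_i\mid A_{<i}).$$

Fix a value of $A_{<i}$, and put $p=\mathbb P(A_i=1\mid A_{<i})$ and $\bar p=\min(p,1-p)$. Independently of $A$, the other copies cover $i$ with some probability $q\le(r-1)\theta\le1/2$. Applying Pinsker's inequality for each value of $A_i$, the information between $A_i$ and $U_i$ is at least
$$2(1-q)^2\big[p(1-p)^2+(1-p)p^2\big]\ge\tfrac12p(1-p)\ge\bar p/4.$$
The entropy of $A_i$ is at most $\bar p\ln(e/\bar p)\le\bar p\ln n+1/n$. Averaging and summing over $i$ gives $\mathsf H(A)\le1+4L\cdot sL/r\le1+8\theta sL^2$. ∎

**Lemma 2.** *Suppose all members of $\mathcal A$ have size at most $k$, where $k\ge1$, and let $\Lambda\ge8$. There is a set $I$ with $|I|\le640\,ksL^3/\Lambda$ and $|\{A\setminus I:A\in\mathcal A\}|\le e^{\Lambda}$.*

*Proof.* We delete points in stages. Suppose a stage starts with $e^\lambda$ distinct traces, where $\lambda>\Lambda$. Put
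$$\gamma=\lambda/(4k),\qquad\theta=\lambda/(64sL^2).$$
There are at most $(n+1)^k$ traces, so $\lambda\le kL$ and $1+\gamma\le L$.

Let $\Phi=\sum_Ae^{\gamma|A|}$, summed over the current distinct traces, and let $\nu(A)=e^{\gamma|A|}/\Phi$. While some point has $\nu$-probability above $\theta$, delete it and recompute $\Phi$ and $\nu$. Each deletion lowers $\ln\Phi$ by at least $\theta(1-e^{-\gamma})\ge\theta\gamma/L$. Initially $\ln\Phi\le5\lambda/4$, and always $\Phi\ge1$. So the stage deletes at most $5kL/\theta=320\,ksL^3/\lambda$ points.

Suppose $e^{\lambda'}$ traces remain at the end of the stage. Each has $\nu$-probability at most $e^{\gamma k-\lambda'}$. By Lemma 1,
$$\lambda'\le\gamma k+\mathsf H(\nu)\le\lambda/4+1+\lambda/8\le\lambda/2.$$
Repeat until $\lambda\le\Lambda$. The sum of $1/\lambda$ over the stages is at most $2/\Lambda$. ∎

**The procedure.** Let $\rho=1/(8L^2)$. Certify works in *passes*. The first pass takes $J$ as input, and each later pass takes the points *deferred* by the previous one, until none remain.

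A pass on $N_0$ points starts with all of them in an active set $R$. For $k=N_0,N_0/2,N_0/4,\dots$, as long as $k\ge1$, it sets
$$\Lambda=L+1280\,ksL^4/N_0,\qquad\tau=2\sqrt{k\Lambda/\rho}+3\Lambda/\rho,$$
and performs one *step*:

1. Let $\mathcal A=\{D\cap R:D\in\mathcal D,\ |D\cap R|\le k\}$. If this family is empty, abort with output $\emptyset$. Otherwise defer the set $I$ of Lemma 2, remove it from $R$, and replace $\mathcal A$ by its traces on $R$.
2. Mark each point of $R$ independently with probability $\rho$. For $A\in\mathcal A$ let $\hat m(A)=\rho^{-1}\sum_{t\in A\text{ marked}}Z_t$.
3. Let $\mathcal L=\{A\in\mathcal A:\hat m(A)\le\min_{A'\in\mathcal A}\hat m(A')+2\tau\}$.
4. Start from $U=\emptyset$. While some $A\in\mathcal L$ has $|A\setminus U|>k/2$, replace $U$ by $U\cup A$.
5. Discard $U$ and all marked points from $R$.

At the end of the pass, $R$ is added to the output $Q$.

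A pass has at most $1+\log_2n\le L$ steps, and each defers at most $N_0/(2L)$ points. So the input size at least halves from pass to pass, and there are at most $L^2$ steps in all.

**Accuracy of the estimates.** A value $Z_t$ is read only when $t$ is marked, and $t$ is then discarded. So, given the earlier steps, the values on $R$ are still independent with means $m_t$. Each $\hat m(A)$ has variance at most $k/\rho$, and its centered summands are bounded by $2/\rho$. By Bernstein's inequality, $|\hat m(A)-m(A)|\le\tau$ except with probability $2e^{-2\Lambda}$.

Since $|\mathcal A|\le e^\Lambda$ and $\Lambda\ge L$, this holds for all sets and steps except with probability $2L^2e^{-L}$. Assume from now on that it does.

**Soundness.** We claim that $|D^*\cap R|\le k$ at the start of each step. This is trivial for $k=N_0$. If it holds at some step, then after item 1 the trace $A^*=D^*\cap R$ belongs to $\mathcal A$. By the sign condition, every $A\subset R$ satisfies
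$$m(A)-m(A^*)=m(A\setminus A^*)-m(A^*\setminus A)\ge m^+(A)\ge0.\tag{4}$$
So $A^*$ minimizes $m$, and therefore $A^*\in\mathcal L$. Item 4 then ensures $|A^*\setminus U|\le k/2$, which proves the claim. In the last step $k/2<1$, so the pass ends with $D^*\cap R=\emptyset$.

**Discarded mass.** By (4), each $A\in\mathcal L$ has $m^+(A)\le4\tau$. The set $U$ is a union of at most $2N_0/k$ members of $\mathcal L$. Among these take a minimal subfamily with the same union. Each of its members has a private point, and these points form a star. So $U$ is a union of at most $r=\min(2N_0/k,s)$ members.

We have $rk\le2N_0$ and $r\Lambda\lesssim sL^4$. Hence
$$m^+(U)\le4r\tau=8\sqrt{(rk)(r\Lambda)/\rho}+12r\Lambda/\rho\lesssim L^3\sqrt{sN_0}+sL^6.$$
Since also $m^+(U)\le N_0$, it follows that $m^+(U)\lesssim L^3\sqrt{sN_0}$. Summing over steps, and over the geometrically shrinking passes, gives at most $CL^4\sqrt{s|J|}$.

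Finally, draw the marks for all points and all $\lfloor L^2\rfloor$ possible steps in advance. Points receive a mark independently, each with probability at most $1/8$. By (3), the marked points carry $m^+$-mass at most $m^+(J)/4+L$, except with probability $e^{-L}$. The total failure probability is at most $3L^2e^{-L}\le e^{-L/4}$, as $L\ge8$. ∎

## Appendix B. Proof of Theorem 1

Write $\mathfrak s=\mathfrak s_M(\pi^*)$. We may assume $1\le\mathfrak s<\infty$, since $\mathfrak s=0$ means $\Pi=\{\pi^*\}$. Until the last paragraph, constants do not depend on $C_*$.

Let $V_t$ and $B_t$ be the version space and buffer at the end of round $t$, with $V_0=\Pi$ and $B_0=\emptyset$. Let $\mathrm{DIS}_t$ be the set of contexts where $V_t$ disagrees. Let $\mathcal E$ be the set of exploration rounds, and $\mathcal E^+$ the set of those that are sealed and have a correct guess. With $\Delta(A)=\sum_{t\in A}\Delta(X_t)$, define
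$$\Gamma=\Delta(\mathcal E^+),\qquad\mu_j(t)=\mathbb E_{X\sim P_j}\big[\Delta(X)\mathbb 1\{X\in\mathrm{DIS}_t\}\big],\qquad G=\sum_{t\le n}\mu_{j(t)}(t-1).$$
Each $\mu_j$ is nonincreasing. Let $s_{\rm op}$ be the sum of $\sigma_V(F)$ over all openings.

Guesses and types are fair coins. So (3) gives, except with probability $2e^{-L}$,
$$G\le8\Gamma+8L,\qquad\Delta(\mathcal E)\le2G+L\le16\Gamma+17L.\tag{5}$$

**The optimal policy is never eliminated.** Condition on all contexts, guesses, types and probe values. The sealed $Z_t$ are then independent with means (2). Each is passed to Certify at most once, and the choice of the next cell depends only on those passed earlier and on earlier marks. So at each opening, the values on $J$ are conditionally independent with means (2).

If $\pi^*\in V$, Proposition 1 applies with $D^*=\{t\in J:c_t\ne\pi^*(X_t)\}$, and $Q\cap D^*=\emptyset$ keeps $\pi^*$ in $V$. There are at most $n$ openings, so all succeed except with probability $ne^{-L/4}\le\delta/9$. On this event the algorithm follows $\pi^*$ outside $\mathcal E$, and $\mathbf R_n\le\Delta(\mathcal E)$.

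Call a round of $\mathcal E^+$ *lost* if it is passed to Certify and is not in the output. Opened cells are disjoint, so Proposition 1 and Cauchy–Schwarz give
$$\Delta(\text{lost})\le\Gamma/4+CL^4\sqrt{s_{\rm op}N}.\tag{6}$$

**Compressing the run.** A *word* is a nonempty finite sequence over $\{0,\dots,n,\#\}$. There are at most $e^{wL/8}$ words of length $w$. Thus events of probability at most $2e^{-wL}$, one for each word, have total probability at most $4e^{-7L/8}$.

**Lemma 3.** *Let $\varphi$ be a fixed map that sends $(X_t,c_t)_{t\le n}$ and a word to a subset of $[n]$. Except with probability $4e^{-7L/8}$, for every word, of length $w$ say, the resulting set $A$ satisfies*
$$\big|z(A)-m(\{t\in A:t\text{ sealed}\})\big|\le\sqrt{2|A|wL}.$$

*Proof.* Given contexts and guesses, the variables $Z_t\mathbb 1\{t\text{ probe}\}-m_t\mathbb 1\{t\text{ sealed}\}$ are independent, centered, and in $[-1,1]$. Apply Hoeffding's inequality for each word. ∎

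**Lemma 4.** *Given $(X_t,c_t)_{t\le n}$, all opened cells and all pairs $(V_t,B_t)$ can be recovered, by a fixed rule, from at most $6s_{\rm op}$ symbols.*

*Proof.* Consider an opening of a cell $F$ defined by $V'\subset V$, with output $Q$. Take minimal sets $S\subset F$ and $S'\subset Q$ with $V[S]=V[F]$ and $V[S']=V[Q]$. For $t\in S$, minimality gives a policy in $V[S\setminus\{t\}]\setminus V[S]$. So $S$ is a star and $|S|\le\sigma_V(F)$. The same holds for $S'$.

Since $V'\subset V[F]$, we have
$$F=\{t\in B:t\ge\min F,\ V[S]\text{ confirms }t\}.$$
Record the current round, $\min F$, $S$ and $S'$, with two separators. This takes at most $2\sigma_V(F)+4\le6\sigma_V(F)$ symbols. From these records the updates of $V$ and $B$ can be replayed in order. ∎

Apply Lemma 3 to the union of the opened cells. They were ripe, and their sealed rounds have total mean at most $\Gamma$. Hence
$$\kappa s_{\rm op}/\varepsilon\le\Gamma+\sqrt{12Ns_{\rm op}L}.$$
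One of the two terms on the right is at least half the left side, so
$$s_{\rm op}\le2\varepsilon\Gamma/\kappa+48\varepsilon^2NL/\kappa^2.\tag{7}$$

**Checkpoints.** Put $t_0=-1$. While $t_{i-1}<n$, let $t_i$ be the largest $t\in[t_{i-1}+1,n]$ such that
$$\mu_j(t_{i-1}+1)\le\tfrac{65}{64}\,\mu_j(t)+\tfrac1n\quad\text{for all }j.\tag{8}$$
This gives $t_1<\dots<t_K=n$. *Segment* $i$ consists of the rounds in $(t_{i-1},t_i]$.

For each $i<K$, some $\mu_j$ exceeds $1/n$ at time $t_{i-1}+1$ and has shrunk by a factor $64/65$ by time $t_i+1$. This can happen at most $1+65\ln n$ times for each source. So $K\le10ML$, and $\mathfrak s_{2K}(\pi^*)\lesssim L\mathfrak s$ by (1).

Consider the chain
$$V_0\supset V_{t_1}\supset V_{t_1+1}\supset V_{t_2}\supset\dots\supset V_{t_K}.$$
Each term arises from the previous one by imposing agreement with $\pi^*$ on some observed contexts. Choose a minimal such set at each link. By minimality, these sets form a staircase centered at $\pi^*$ with fewer than $2K$ steps. At least $K-1$ of them are nonempty, because $V_{t_i+1}\ne V_{t_{i-1}+1}$ for $i<K$. Therefore
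$$K\lesssim L\mathfrak s.\tag{9}$$
Moreover, a word of length $O(L\mathfrak s)$ lists the checkpoints and one round index for each context in the staircase. Together with the contexts at those indices, this word determines the chain.

**Short-lived rounds.** Call a round of $\mathcal E^+$ in segment $i$ *short-lived* if $V_{t_i}$ confirms it. Unless $t=t_{i-1}+1$, such a round has
$$X_t\in E_i:=\mathrm{DIS}_{t_{i-1}+1}\setminus\mathrm{DIS}_{t_i}.$$
By (8), for every round $t$ in segment $i$,
$$\mathbb E_{X\sim P_{j(t)}}\big[\Delta(X)\mathbb 1\{X\in E_i\}\big]\le\tfrac1{64}\mu_{j(t)}(t_i)+\tfrac1n\le\tfrac1{64}\mu_{j(t)}(t-1)+\tfrac1n.\tag{10}$$

The sets $E_i$ depend on the data, so we use compression. Fix a word of length $w$ in the format above, and condition on the at most $w$ contexts that it names. This fixes the segments and the sets $E_i$, while the other contexts remain independent. By (3), except with probability $e^{-wL}$,
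$$\sum_i\sum_{t\in\text{segment }i}\Delta(X_t)\mathbb 1\{X_t\in E_i\}\le2\sum_i\sum_{t\in\text{segment }i}\mathbb E_{X\sim P_{j(t)}}\big[\Delta(X)\mathbb 1\{X\in E_i\}\big]+wL+w.$$
Take a union bound over words, and apply the result to the actual word. With (5), (9) and (10), this gives
$$\Delta(\text{short-lived})\le K+G/32+2+CL^2\mathfrak s\le\Gamma/4+CL^2\mathfrak s.\tag{11}$$

**Rounds that cross a checkpoint.** Put $V^{(i)}=V_{t_i}$ for $1\le i\le K$, and $V^{(i)}=\{\pi^*\}$ for $i>K$. For $i\in[K]$, let $d_i$ be the largest power of two dividing $i$, and define
$$F_i=\big\{t\in B_{t_i}:\ t>t_{i-d_i},\ V^{(i+d_i)}\text{ confirms }t\big\}.$$
All guesses in $F_i$ are correct, because $\pi^*\in V^{(i+d_i)}$.

**Lemma 5.** *The sets $F_i$ are disjoint. They cover every round of $\mathcal E^+$ that is neither lost nor short-lived. Moreover, $\sum_i\sigma_{V^{(i)}}(F_i)\lesssim L^2\mathfrak s$.*

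*Proof.* Let $t$ be an exploration round in segment $b$ with a correct guess. If $V^{(b)}$ confirms it, then it lies in no $B_{t_i}$. Otherwise let $b'\in[b,K]$ be the last index for which $V^{(b')}$ does not confirm it. Then $t\in F_i$ exactly when $t\in B_{t_i}$ and
$$i-d_i<b\le i\le b'<i+d_i.$$
These inequalities hold for exactly one $i$, namely the integer in $[b,b']$ divisible by the highest power of two. This proves disjointness.

For this $i$, the round is still unconfirmed at time $t_i$. If it is not in $B_{t_i}$, it must have left the buffer in an opened cell without being certified. If it is sealed, it is therefore lost. This proves the covering claim.

Now fix a power of two $d$. For each $i$ with $d_i=d$, take a largest star of $\mathcal D_{V^{(i)}}(F_i)$. Its rounds have correct guesses, so their contexts are distinct. Each witness lies in $V^{(i)}$ and differs from $\pi^*$ at exactly one of these contexts. If $i'<i$ and $d_{i'}=d$, then $i'+d<i$, so every policy in $V^{(i)}$ agrees with $\pi^*$ on the contexts of $F_{i'}$.

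These stars therefore form a staircase with at most $K$ steps, of total size at most $\mathfrak s_K(\pi^*)\lesssim L\mathfrak s$. Since $K\le n+1$, there are at most $L$ values of $d$. ∎

Each nonempty $F_i$ is a cell at the end of round $t_i$, when no cell is ripe. Hence
$$z\Big(\bigcup_iF_i\Big)\le\frac\kappa\varepsilon\sum_i\sigma_{V^{(i)}}(F_i)\le C\kappa L^2\mathfrak s/\varepsilon.$$
This union is determined by the contexts, the guesses, the fixed policy $\pi^*$, the record of Lemma 4 and the checkpoints. The last two form a word of length at most $6s_{\rm op}+K+1$. By Lemma 3 and (9),
$$\Delta\Big(\mathcal E^+\cap\bigcup_iF_i\Big)\le C\kappa L^2\mathfrak s/\varepsilon+\sqrt{12Ns_{\rm op}L}+CL\sqrt{N\mathfrak s}.\tag{12}$$

**Summing the three contributions.** The events used above fail with total probability at most $2e^{-L}+\delta/9+12e^{-7L/8}\le\delta$. Adding (6), (11) and (12) and rearranging gives, for a universal $C_1$,
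$$\Gamma\le C_1L^4\sqrt{s_{\rm op}N}+CL\sqrt{N\mathfrak s}+C\kappa L^2\mathfrak s/\varepsilon.$$
By (7) and $\kappa=C_*L^8$, the first term is at most
$$C_1\sqrt{2\varepsilon N\Gamma/C_*}+7C_1\varepsilon N/C_*\le\Gamma/2+(C_1^2+7C_1)\,\varepsilon N/C_*.$$
Choose $C_*=128(C_1^2+7C_1)$. The second term is at most $\varepsilon N/128+CL^2\mathfrak s/\varepsilon$. Thus $\Gamma\le\varepsilon N/32+CL^{10}\mathfrak s/\varepsilon$, and (5) yields
$$\Delta(\mathcal E)\le\varepsilon N/2+CL^{10}\mathfrak s/\varepsilon.\tag{13}$$

Finally, $\varepsilon N\le\Delta(\mathcal E)+\varepsilon n_\varepsilon$. Substituting this in (13) gives $\Delta(\mathcal E)\le\varepsilon n_\varepsilon+2CL^{10}\mathfrak s/\varepsilon$, which bounds both $\mathbf R_n$ and $N$ as claimed. ∎

## Appendix C. Unknown Gap or Margin

We prove Corollary 2. Let $\bar N=\lceil L^{10}\bar s\rceil$. In epoch $k=0,1,\dots$, run Algorithm 1 afresh with $\varepsilon=2^{-k}$ and confidence $\delta/n^2$, until it has explored $4^k\bar N$ times. The new confidence changes $L$ by a factor of at most three.

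Given the start of an epoch, the remaining rounds satisfy Assumption 1. Appendix B uses $n$ only as an upper bound on the number of rounds, so (13) applies to any fixed prefix of the epoch. Take a union bound over at most $n$ epochs and $n$ prefix lengths. With probability at least $1-\delta$, the policy $\pi^*$ is never eliminated, and epoch $k$ explores gap mass $O(2^k\bar N)$.

If the last epoch is $k\ge1$, then $N\ge4^{k-1}\bar N$. So in all cases, and for every $\varepsilon\in(0,1]$,
$$\Delta(\mathcal E)\le C\big(\bar N+\sqrt{\bar NN}\big)\le\varepsilon N/2+C'\bar N/\varepsilon.$$
This is (13), and we conclude as before.

Under the margin condition, $\mathbb E\,n_\varepsilon\le C_\alpha n\varepsilon^\alpha$. Take $\delta=1/(2n)$ and evaluate the bound at $\varepsilon=(\bar N/n)^{1/(2+\alpha)}$. If this exceeds one, the claim follows from $\mathbf R_n\le n$. ∎

## Appendix D. Lower Bounds

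**Proof of Theorem 2.** We apply the change of measure of Foster et al. (2021) to each step of a staircase. Let $s=\min(\mathfrak s_M,\lfloor\Delta_0\sqrt n\rfloor)$ in part (a), and $s=\mathfrak s_M$ in part (b). We may assume $s\ge1$. Take a staircase $S_1,\dots,S_M$ of total size $s$, with center $\pi$ and witnesses $g_x$. Put $k=\lfloor n/s\rfloor$. Then $k\ge1/(2\Delta_0^2)$ in both parts, and $k\ge s/(2\Delta_0^2)$ in part (a).

Phase $i$ lasts $k|S_i|$ rounds, with contexts uniform on $S_i$. Leftover rounds reuse the last distribution. For $g\in\Pi$, define instance $g$ as follows.

- In part (a), rewards are Bernoulli. Arm $\pi(x)$ has mean $1/2$. The other arm has mean $1/2+\Delta_0$ if $g(x)\ne\pi(x)$, and $1/2-\Delta_0$ otherwise.
- In part (b), the label at $x$ has mean $\Delta_0\,g(x)$.

For $x\in S_i$, let $T_x$ count the visits to $x$ in phase $i$. Let $N_x$ count those on which the learner plays $-\pi(x)$ in (a), or queries in (b). If $\mathbb E_\pi N_x\ge1/(300\Delta_0^2)$ for all $s$ points, both claims hold on instance $\pi$. Otherwise fix a point $x\in S_i$ where this fails.

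Through phase $i$, instances $\pi$ and $g_x$ differ only in the observations counted by $N_x$. Each contributes at most $9\Delta_0^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of the history up to then are within $1/8$ in total variation.

Since $T_x$ is binomial with integer mean $k$, we have $\mathbb P(T_x\ge k)\ge1/2$. With Markov's inequality, the event $\mathcal G=\{T_x\ge k,\ N_x\le k/2\}$ has $\mathbb P_\pi(\mathcal G)\ge3/8$.

In part (a), it follows that $\mathbb P_{g_x}(\mathcal G)\ge1/4$. The expected regret on instance $g_x$ is then at least $\Delta_0k/8\ge s/(16\Delta_0)$.

In part (b), with $\mathbb P_\pi$-probability at least $3/8-1/10$, the learner predicts $\pi(x)$ at $x$ during phase $i$. Under $g_x$ this prediction is wrong, and it occurs with probability at least $3/8-1/10-1/8>1/10$. This contradicts the hypothesis. ∎

**Proof of Theorem 3.** Let the arms be $0,1,2$, and let contexts be uniform on $[s]\times\mathbb F_2^s$. Call $\{i\}\times\mathbb F_2^s$ *block* $i$. The class contains the policy that always plays $0$. For each $i\in[s]$ and $w\in\mathbb F_2^s$, it also contains the policy $g_{i,w}$ that plays $1+\langle w,x\rangle\in\{1,2\}$ at $(i,x)$, and plays $0$ outside block $i$.

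*Star number.* A star has at most one point in any block where its center plays $0$, since a policy that deviates there deviates on the whole block. So either it has at most one point per block, or its center is some $g_{i,w}$ and it has at least two points in block $i$. In the second case every witness agrees with the center somewhere in block $i$, so it has the form $g_{i,w'}$. All the points then lie in block $i$, and the linear forms $w-w'$ show that they are linearly independent. In both cases the star has at most $s$ points.

*Instances.* Rewards are Bernoulli. In the null instance the means are $(1/2,3/8,3/8)$ everywhere. Instance $(i,w)$ differs only on block $i$, where the arm of $g_{i,w}$ has mean $5/8$ and the other nonzero arm has mean $1/8$. All gaps equal $1/8$.

*Indistinguishability.* Put $q=\lfloor s/(2\log_2(n+1))\rfloor$. Let $\Omega$ be the event that each block is visited at least $s^2/2$ times, and that the vectors of any $q$ rounds are linearly independent. By Chernoff's bound and a union bound over subsets of rounds,
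$$\mathbb P(\Omega^c)\le se^{-s^2/8}+(n+1)^q2^{-s}\le1/2$$
for large $s$.

Let $N_i$ count the pulls of nonzero arms in block $i$. Fix contexts in $\Omega$, and consider instance $(i,w)$ with $w$ uniform. At each of the first $q$ such pulls, $\langle w,x\rangle$ is uniform given the history. The reward is therefore Bernoulli with mean $3/8$, exactly as in the null instance. So $\Omega\cap\{N_i\le q\}$ has the same probability under this mixture as under the null.

*Regret.* Suppose this probability is at least $1/4$ for some $i$. Then for some $w$, the expected regret on instance $(i,w)$ is at least $(s^2/2-q)/32\ge s^2/128$. Otherwise the null instance has $\mathbb P(N_i>q)\ge1/4$ for every $i$, and its expected regret is at least $sq/32=\Omega(s^2/\log s)$. ∎
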